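# How many copies does density matrix exponentiation use up?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Applying $e^{-i\rho t}$ to one system to accuracy $\epsilon$ takes on the order of $t^2/\epsilon$ copies of the unknown state $\rho$, and the copies are normally discarded afterwards. Here we ask how many of them are really spent. Let $m$ targets of dimension $d$ share one supply of copies, and require each output separately to be accurate to $\epsilon\le\min(1,t)/40$. We show that the optimal number of copies is $\Theta(\lceil(t^2+\min(m,d)\min(t,t^2))/\epsilon\rceil)$. At long times the cost $t^2/\epsilon$ is therefore paid only once, and each further target costs $O(t/\epsilon)$. In the limit of many targets, with no bound on the dimension, we also find the exact leading cost per target. For any Lipschitz function $g$ with $g(0)=0$, the transformation $e^{-ig(\rho)}$ consumes $c/\epsilon+O(1)$ copies as $\epsilon\to0$, where $c=\sup_{0<p\le1}\sin^2(g(p)/2)/p$. The protocol that attains this rate begins by sorting the copies into their principal components.

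&nbsp;

Density matrix exponentiation turns copies of an unknown quantum state into a Hamiltonian [1]. It underlies quantum principal component analysis and lets a state serve as a program for transforming other states. For a single target its cost is well understood. Lloyd, Mohseni and Rebentrost used $O(t^2/\epsilon)$ copies, and argued that $O(t/\epsilon)$ copies cannot suffice, since one could then estimate eigenvalues below the shot noise [1]. The scaling $t^2/\epsilon$ was later proved optimal [2], and explicit constants are known [3-4]. A program is usually run on many inputs, however. If every run takes fresh copies, then $m$ runs cost $mt^2/\epsilon$, even though each copy is barely disturbed by the run in which it takes part.

This paper determines how far the copies can be reused. First, we show that a conservation law limits the wear on a shared pool of copies, so that the cost $O(t/\epsilon)$, impossible for the first target, is achievable for every later one. Next, we prove a no-cloning inequality showing that no protocol does better until the number of targets reaches the dimension. Beyond that point further targets are free, up to a constant factor. We then find the exact rate at which copies are consumed in high dimension. Finally, we show that the cost per use remains $O(t/\epsilon)$ when outputs may be fed back as inputs, provided that we pay a larger initial cost.

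Consider a pool of $n$ copies of a $d$-dimensional state $\rho$, together with $m$ targets of the same dimension. The targets start out independent of the pool, but they may be entangled with each other and with a reference system. A protocol is any channel from the pool and the targets to $m$ outputs that does not depend on $\rho$. It implements $U=U(\rho)$ with error $\epsilon$ if, for every $\rho$, every input and every $j$, the state of output $j$ and the reference is within trace distance $\epsilon$ of the state obtained by applying $U$ to target $j$. Note that this is a guarantee for each output separately, and not for their joint state. Let $N$ be the least $n$ for which such a protocol exists.

Our first result is that for $U=e^{-i\rho t}$, and for all $d\ge2$, $m\ge1$, $t>0$ and $0<\epsilon\le\min(1,t)/40$,

$$N=\Theta\left(\left\lceil\frac{t^2+\min(m,d)\,\min(t,t^2)}{\epsilon}\right\rceil\right),\tag{1}$$

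with universal constants. Our second result concerns $U=e^{-ig(\rho)}$, where $g$ is a nonzero real function on $[0,1]$ with Lipschitz constant $L$ and $g(0)=0$. As $\epsilon\to0$,

$$\lim_{m\to\infty}\ \sup_d\frac Nm=\frac c\epsilon+O(1),\qquad c=\sup_{0<p\le1}\frac{\sin^2(g(p)/2)}{p},\tag{2}$$

where the $O(1)$ depends only on $g$. The limit exists because $\sup_dN$ is subadditive in $m$.

We begin with a way to bound errors. Let $\|\cdot\|$ be the operator norm. For an operator $X$ on the pool and other systems, let $\mathbb EX$ be its expectation over the initial state of the pool alone, and let $\|X\|_{\rm rms}=\|\mathbb E(X^\dagger X)\|^{1/2}$. This is the norm of $X$ applied to a fixed purification of the pool. Consequently $\|\mathbb E(X^\dagger Y)\|\le\|X\|_{\rm rms}\|Y\|_{\rm rms}$, and $\|AXB\|_{\rm rms}\le\|A\|\|X\|_{\rm rms}\|B\|$ whenever $B$ does not act on the pool. The same notation applies with a classical random variable in place of the pool.

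Trace distance is the largest difference in the expectation of a Hermitian $M$ with $\|M\|\le1/2$. Suppose that a unitary $V=U+Y$ acts on a target and the pool. Then

$$\mathbb E(V^\dagger MV)-U^\dagger MU=U^\dagger M\,\mathbb EY+(\mathbb EY)^\dagger MU+\mathbb E(Y^\dagger MY).$$

Unitarity gives $Y^\dagger Y=-U^\dagger Y-Y^\dagger U$, so $\|Y\|^2_{\rm rms}\le2\|\mathbb EY\|$. Hence

$${\rm error}\le2\|\mathbb EV-U\|.\tag{3}$$

Now take $U=e^{-i\rho t}$ and $V=e^{-iHt}$ with $\mathbb EH=\rho$. In the Duhamel expansion of $V-U$ the first-order term has mean zero. The remainder is minus the integral over $0<s_1<s_2<t$ of $e^{-i\rho(t-s_2)}(H-\rho)e^{-iH(s_2-s_1)}(H-\rho)e^{-i\rho s_1}$. So (3) gives

$${\rm error}\le t^2\|H-\rho\|_{\rm rms}^2.\tag{4}$$

The method for reusing copies is to couple each target to the entire pool. Let $S_{jk}$ swap systems $j$ and $k$, and let $J_j=\sum_kS_{jk}$, where $k$ runs over the pool. As target $j$ arrives, apply $V_j=e^{-itJ_j/n}$ and release the target. On a fresh pool, $\mathbb EJ_j/n=\rho$ and $\mathbb E(J_j/n-\rho)^2=(1-\rho^2)/n$. By (4), the first target suffers error at most $t^2/n$.

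To see what an earlier target $l$ does to target $j$, note that $J_j+S_{jl}$ commutes with every permutation of the pool and target $l$. It therefore commutes with $V_l$, and

$$V_l^\dagger J_jV_l=J_j+\big(S_{jl}-V_l^\dagger S_{jl}V_l\big).\tag{5}$$

The bracket has norm at most $2$, however long the interaction lasts. Its norm is also at most $2\|V_l-1\|\le2t$. Put $W_j=V_{j-1}\cdots V_1$. Iterating (5) shows that $W_j^\dagger J_jW_j$ is within $2(j-1)\min(1,t)$ of $J_j$. An observable on target $j$ and the reference commutes with $W_j$ and with all later operations. For such an observable, the whole protocol acts like the single unitary $W_j^\dagger V_jW_j=\exp(-itW_j^\dagger J_jW_j/n)$. Comparing this unitary with $V_j$ bounds the error of target $j$ by

$$\epsilon_j\le\frac{t^2+2(j-1)\min(t,t^2)}{n}.\tag{6}$$

This is the upper bound in (1) for $m\le d$.

The protocol can be run with the partial swaps of [1]. Following Campbell's randomized compiler [5], replace $V_j$ by $q$ steps $e^{-iS_{jk}t/q}$, each with a copy $k$ drawn uniformly from the pool and then put back. An averaged step agrees with conjugation by $e^{-itJ_j/nq}$ to first order, and the two channels differ by at most $2t^2/q^2$. For the earlier targets, (5) and its norm bounds hold for every sequence of draws. So (6) increases by at most $2t^2/q$, and $O(\lceil t^2/\epsilon\rceil)$ partial swaps per target suffice, as they do without reuse.

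We now show that the wear in (6) is unavoidable. Take any protocol for $e^{-ig(\rho)}$. Averaging it over simultaneous changes of basis of all inputs and outputs does not increase its error, so we may assume that it is covariant under $U(d)$. By uniqueness of the minimal Stinespring dilation, the environment then carries a unitary representation of $U(d)$, and the dilation intertwines the input representation with that of the outputs and environment together. This reduction is familiar from optimal cloning [6].

On the inputs and on the outputs, the generators are the sums $E_{ab}=\sum_k|a\rangle\langle b|_k$. The environment has generators with the same commutation relations, and the dilation takes $E^{\rm in}_{ab}$ to $E^{\rm out}_{ab}+E^{\rm env}_{ab}$. Let $u$ be a unit vector orthogonal to the support of every input system, and let $w$ be a unit vector orthogonal to $u$. Then $E^{\rm in}_{wu}$ annihilates the input. A purification $\Psi$ of the final state therefore obeys $E^{\rm out}_{wu}\Psi=-E^{\rm env}_{wu}\Psi$, and

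$$m\langle E^{\rm out}_{uu}\rangle\ \ge\ \|E^{\rm out}_{wu}\Psi\|^2=\|E^{\rm env}_{wu}\Psi\|^2\ \ge\ \langle[E^{\rm env}_{uw},E^{\rm env}_{wu}]\rangle=\langle E^{\rm env}_{uu}-E^{\rm env}_{ww}\rangle .$$

The first step is the Cauchy-Schwarz inequality for a sum of $m$ vectors. Substituting $\langle E^{\rm env}\rangle=\langle E^{\rm in}\rangle-\langle E^{\rm out}\rangle$ gives

$$\langle E^{\rm out}_{ww}\rangle\le\langle E^{\rm in}_{ww}\rangle+(m+1)\langle E^{\rm out}_{uu}\rangle.\tag{7}$$

As with Caves' bound for linear amplifiers [7], a device can raise the population of an unknown mode only by emitting noise into empty ones.

Let $d\ge4$, and take orthonormal vectors $v,\chi,\chi'$. Choose $\rho=p|\chi\rangle\langle\chi|+(1-p)|\chi'\rangle\langle\chi'|$, and prepare every target in $\phi=(v+\chi)/\sqrt2$. The average $\tau$ of the $m$ output states is within $\epsilon$ of the pure state $(v+e^{-ig(p)}\chi)/\sqrt2$. So there is a unit vector $u$ orthogonal to $v,\chi,\chi'$ with $\langle u|\tau|u\rangle\le\epsilon/(d-3)$. Put $\epsilon'=\epsilon(1+\frac{m+1}{d-3})$. Applying (7) to every $w$ in the span of $v$ and $\chi$ shows that the compression of

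$$K=|\phi\rangle\langle\phi|+(np/m)|\chi\rangle\langle\chi|+(\epsilon'-\epsilon)1-\tau$$

to that span is positive semidefinite. Write $z=|\sin(g(p)/2)|$. Then $K_{vv}\le\epsilon'$, $K_{\chi\chi}\le np/m+\epsilon'$ and $|K_{v\chi}|\ge z-\epsilon'$. Positivity of the determinant yields

$$n\ge\frac mp\left(\frac{z^2}{\epsilon'}-2z\right).\tag{8}$$

(If $z<\epsilon'$ the bound is trivial.) Let $d\to\infty$ and use $2z/p\le L$. This gives $\sup_dN/m\ge c/\epsilon-L$ for every $m$, which is the lower bound in (2).

To obtain the lower bound in (1), take $g(p)=pt$ and $p=\min(1,1/t)$, so that $z\ge0.47\min(1,t)$. A protocol for $m$ targets also serves fewer, so for $d\ge5$ we may use (8) with $m'=\min(m,d-4)$ targets. Then $\epsilon'\le2\epsilon\le z/4$, and $N\ge m'\min(t,t^2)/(20\epsilon)$. In addition, Theorem 5 of [3] states that a single target needs at least $0.032\,t^2/\epsilon$ copies whenever $d\ge2$ and $\epsilon<\min(9t/(100\pi),1/10)$. That bound supplies the first term of (1), and it covers $d\le4$ on its own.

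When $m>d$, we measure the copies once and apply an estimated Hamiltonian to all the targets. For $t\le1$ this is simple. Measure each copy with the uniform rank-one measurement, and let $H$ be the average of $(d+1)|y\rangle\langle y|-1$ over the outcomes $y$. Since $\mathbb E|y\rangle\langle y|=(\rho+1)/(d+1)$, we have $\mathbb EH=\rho$ and $\mathbb E(H-\rho)^2\le2d/n$. By (4) the error is at most $2dt^2/n$, as required.

For $t\ge1$ we use the random purification channel of Tang, Wright and Zhandry [8], as Pelecanos et al. do for tomography [9]. This channel maps $\rho^{\otimes k}$ to $k$ copies of one uniformly random purification in $\mathbb C^d\otimes\mathbb C^d$. Put $\nu=n/2$ and $\beta=(t^2+dt)/\nu$, and assume that $\beta\le1$. We must reach error $O(\beta)$.

Draw $k$ from a Poisson distribution with mean $\nu$. The event $k>n$ has probability at most $1/\nu\le\beta$, which we add to the error. Regard the $k$ purified copies as bosons in $d^2$ modes. Their state is then a mixture of coherent states. Heterodyne detection returns a $d\times d$ matrix $Z$ which, up to a unitary factor on the right, is distributed as $\sqrt{\nu\rho}+G$. Here $G$ has independent standard complex Gaussian entries. Apply the Hamiltonian

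$$ZZ^\dagger/\nu=\rho+\Delta+GG^\dagger/\nu,\qquad\Delta=(\sqrt\rho\,G^\dagger+G\sqrt\rho)/\sqrt\nu.$$

Because $\mathbb E\|G\|^2=O(d)$, dropping the last term changes the error by $O(td/\nu)=O(\beta)$.

Work in an eigenbasis of $\rho$, with eigenvalues $p_a$. The entries $\Delta_{ab}$ with $a\le b$ are independent centered Gaussians of variance $(p_a+p_b)/\nu$. Their distribution is invariant under conjugation by diagonal unitaries, so $\mathbb Ee^{-it(\rho+\Delta)}$ is diagonal. By (3), it is enough to treat one basis vector $\chi$, with eigenvalue $p$. Put $X=\rho+\Delta-p$ and $h(x)=\min(t^2x^2/2,\,2t|x|)$. Since $\mathbb E\langle\chi|X|\chi\rangle=0$ and $|e^{-itx}-1+itx|\le h(x)$,

$$|\mathbb E\langle\chi|e^{-itX}|\chi\rangle-1|\le\mathbb E\langle\chi|h(X)|\chi\rangle.\tag{9}$$

If $p\le1/t$, the right side is at most $t^2(dp+1)/(2\nu)\le\beta$. If $p>1/t$, we first correct the eigenvector. Let $\Pi$ project onto the eigenvalues of $\rho$ below $p$, and put $\zeta=\Pi\Delta\chi/p$. Then $X(\chi+\zeta)=(1-\Pi)\Delta\chi+\rho\zeta+\Delta\zeta$. Summing variances gives

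$$\mathbb E\|\zeta\|^2\le\frac{2d}{p\nu},\qquad\mathbb E\|(1-\Pi)\Delta\chi\|^2\le\frac2\nu,\qquad\mathbb E\|\rho\zeta\|^2\le\frac2\nu,\qquad\mathbb E\|\Delta\zeta\|^2\le\frac{8d^2}{\nu^2}+\frac{4d}{p\nu^2}.$$

In the last bound, the first term comes from the component $p\|\zeta\|^2$ of $\Delta\zeta$ along $\chi$. The other components involve only entries of $\Delta$ that are independent of $\zeta$. Since $h\ge0$,

$$\langle\chi|h(X)|\chi\rangle\le t^2\|X(\chi+\zeta)\|^2+4t\|\zeta\|\|X\zeta\|.$$

As $\|X\zeta\|\le p\|\zeta\|+\|\Delta\zeta\|$, the second term is at most $(4tp+2)\|\zeta\|^2+2t^2\|\Delta\zeta\|^2$. Inserting the four estimates and $1/p<t$ bounds (9) by $12\beta+40\beta^2$. This completes the proof of (1).

To attain the exact rate (2), we first let the pool perform principal component analysis on itself. Put $X_1=0$, and for $k\ge2$ let $X_k=\sum_{l<k}S_{kl}/(k-1)$, where both indices refer to copies. These are the normalized Jucys-Murphy elements. They commute with $\rho^{\otimes n}$. They also commute with each other, because $X_k$ commutes with all permutations of the earlier copies. Divide the real line into cells $b$ of width $\eta$, with a uniformly random offset. Measure the cell of every $X_k$, and attach the result to copy $k$ as a label. No copy is discarded.

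We check that the labels are reliable. Let $Q^k_b$ be the spectral projector of $X_k$ for cell $b$, and let $P_b^k$ be the spectral projector $P_b$ of $\rho$, acting on copy $k$. Both commute with $\rho^{\otimes n}$. Imagine measuring the eigenvalue $p$ of $\rho$ on copy $k$ and then the eigenvalue $x$ of $X_k$. The mean of $(x-p)^2$ is the expectation of $(X_k-\rho)^2$, which is at most $1/(k-1)$ by the variance computed for a fresh pool. The probability that the two cells differ is

$$e_k=\tfrac12\sum_b\big\|(Q_b^k-P_b^k)\sqrt{\rho^{\otimes n}}\big\|_2^2,$$

where $\|\cdot\|_2$ is the Hilbert-Schmidt norm. Averaged over the offset, $e_k$ is therefore at most $1/(\eta\sqrt{k-1})$.

Let $\rho_b=\rho P_b$ and $\omega=\sum_b|b\rangle\langle b|\otimes\rho_b$. Regarding matrices as vectors, the state of two labeled copies $k\ne l$ is purified by $\sum_{a,b}|ab\rangle|ab\rangle\otimes Q^k_aQ^l_b\sqrt{\rho^{\otimes n}}$. The same expression with $P$ in place of $Q$ purifies $\omega\otimes\omega$. Replace $Q^l$ by $P^l$, move $P^l$ to the right of the square root, and then replace $Q^k$ by $P^k$. This shows that the two vectors differ by at most $\sqrt{2e_l}+\sqrt{2e_k}$.

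From here on $\mathbb E$ refers to the labeled pool. Let $H_{jb}$ be the sum of $S_{jk}/n$ over the copies with label $b$. Then $H_{jb}-\rho_b$ is an average of $n$ terms of norm at most $2$, one for each copy. The product of two different terms has mean zero in the state $\omega\otimes\omega$. Hence

$$\delta^2\equiv\max_b\|H_{jb}-\rho_b\|^2_{\rm rms}\le\frac4n+\frac{16}n\sum_k\sqrt{2e_k}.\tag{10}$$

For fixed $\eta$, the average of $\delta$ over the offset tends to zero as $n\to\infty$, uniformly in $\rho$ and $d$.

Now couple each target to the sorted parts of the pool, one part after another. In every cell that meets $(0,1]$, choose a point $x_b\in(0,1]$ and set $t_b=g(x_b)/x_b$, so that $|t_b|\le L$. The other cells are not used. Apply $V_j=\prod_be^{-it_bH_{jb}}$ to target $j$, taking the cells in a fixed order. Its ideal counterpart $U'=\prod_be^{-it_b\rho_b}$ is within $2L\eta$ of $e^{-ig(\rho)}$. Write $V_j(b,s)$ for the part of $V_j$ up to time $s$ of stage $b$, and put $W_j=V_{j-1}\cdots V_1$ as before.

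Let $\alpha=m/n\le1$. Constants in $O(\cdot)$ will depend only on $L$. Fix the labels, and let $w_b$ be the fraction of copies with label $b$, so that $\|H_{jb}\|\le w_b$. Only stage $b$ of an earlier target affects $H_{jb}$. Applying (5) to that stage gives

$$W_j^\dagger H_{jb}W_j=H_{jb}+B_{jb},\qquad B_{jb}=\frac1n\sum_{l<j}W_l^\dagger C_{lb}W_l,$$

where

$$\begin{aligned}C_{lb}&=V_l(b,0)^\dagger S_{jl}V_l(b,0)-V_l(b,t_b)^\dagger S_{jl}V_l(b,t_b)\\&=-i\int_0^{t_b}V_l(b,s)^\dagger[H_{lb},S_{jl}]V_l(b,s)\,ds.\end{aligned}\tag{11}$$

The second line shows that $\|B_{jb}\|\le2L\alpha w_b$. Conjugation by $W_l$ fixes $S_{jl}$ and shifts each $H_{la}$ by $B_{la}$. By the second line again, it changes $C_{lb}$ by $O(\alpha w_b)$. So $B_{jb}=\frac1n\sum_{l<j}C_{lb}+O(\alpha^2w_b)$.

Let $M$ act on target $j$ and the reference, with $\|M\|\le1/2$. Expand $W_j^\dagger V_jW_j=\prod_be^{-it_b(H_{jb}+B_{jb})}$ to first order in the $B_{jb}$. Because $\sum_bw_b\le1$, the remainder does not grow with the number of cells, and $W_j^\dagger V_j^\dagger MV_jW_j$ equals

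$$V_j^\dagger MV_j+\frac in\sum_{l<j}\sum_b\int_0^{t_b}\big[V_j(b,s)^\dagger C_{lb}V_j(b,s),\,V_j^\dagger MV_j\big]\,ds+O(\alpha^2).\tag{12}$$

This holds in operator norm for every assignment of labels.

Next insert the first line of (11) and take the expectation of (12). In each product the pool enters only through factors $e^{\pm isH}$, and their number is bounded for fixed $\eta$. By (10) and Duhamel's formula, each factor is within $L\delta$ of the corresponding $e^{\pm is\rho_b}$ in the norm $\|\cdot\|_{\rm rms}$. Replace the factors one at a time, starting from the right. The total cost is a constant depending on $\eta$ and $L$ times $\delta$, which we write as $o(1)$. With $M'=U'^\dagger MU'$, the result is

$$M'+\frac in\sum_{l<j}[\Gamma_{jl},M']+O(\alpha^2)+o(1).$$

To compute $\Gamma_{jl}$, note that the stages before $b$ cancel, since they rotate targets $j$ and $l$ in the same way. Put $D_b=\rho_b\otimes1-1\otimes\rho_b$ on these two targets. Then

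$$\Gamma_{jl}=\sum_b\int_0^{t_b}\big(e^{isD_b}-e^{i(s-t_b)D_b}\big)ds\;S_{jl}=4i\sum_bf_b(D_b)\,S_{jl},\qquad f_b(x)=\frac{\sin^2(t_bx/2)}x.$$

The function $f_b(x)=\frac12\int_0^{t_b}\sin(sx)\,ds$ is odd and has Lipschitz constant at most $L^2/4$. So $F=\sum_bf_b(\rho_b)$ satisfies $0\le F\le c+O(\eta)$. On a pair of eigenvectors of $\rho$ from different cells, $\sum_bf_b(D_b)$ equals $F\otimes1-1\otimes F$ exactly. This is the purpose of the sorting. On a pair from the same cell, both operators are $O(\eta)$. Therefore

$$\Gamma_{jl}=4i[F_j,S_{jl}]+O(\eta),\tag{13}$$

where $F_j$ denotes $F$ acting on target $j$.

It remains to bound the sum of these commutators. For any projector $P$, the norm of $[P_j,\sum_{l<j}S_{jl}]$ equals that of $(1-P_j)\sum_{l<j}S_{jl}P_j$. Split the space of the first $j$ targets into blocks, according to which targets lie in the range of $P$. Swaps conserve the number $k$ of such targets. The operator maps each block in its domain unitarily to $j-k$ blocks, and each image block is reached from $k$ blocks. By the Schur test its norm is at most $\max_k\sqrt{k(j-k)}\le j/2$. Writing $F$ as the integral over $y>0$ of the projectors onto $F>y$, we obtain $\|[F_j,\sum_{l<j}S_{jl}]\|\le j\|F\|/2$.

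Combining this bound with (13) shows that target $j$ has error at most $2cj/n+O(\alpha^2+\eta)+o(1)$. Serve the targets in a uniformly random order. Each of them then has error at most

$$c\,m/n+O(m^2/n^2)+O(\eta)+o(1).\tag{14}$$

Let $m\to\infty$ at fixed $n/m$, and then let $\eta\to0$. Any ratio $n/m\ge c/\epsilon+C$ gives error below $\epsilon$, for a suitable constant $C$ depending on $g$. Together with (8), this proves (2).

For ordinary exponentiation, $c=\sin^2(t/2)$ when $t\le2.331\ldots$, and $c=(0.3623\ldots)\,t$ thereafter. At long times the consumption is set by small eigenvalues, near $2.33/t$. Such an eigenvalue must produce a phase of order one from a small fraction of the pool. As a second example, let $g$ vanish below $\lambda-\gamma>0$, equal $\pi$ above $\lambda\le1$, and be linear in between. When no eigenvalue lies in the window, $e^{-ig(\rho)}$ is the reflection that marks the principal subspace. Here $1/\lambda\le c\le1/(\lambda-\gamma)$. The leading cost per target stays close to $1/(\lambda\epsilon)$ however narrow the fixed window is.

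So far each target has been independent of the pool. Suppose now that the user may keep the outputs, process them in any way, and submit any system as the next target. We show that the protocol $V=e^{-itJ/n}$ still wears slowly. Here $J$ is the sum of swaps between the current target and the unsorted pool, and $U=e^{-i\rho t}$. If $\Psi$ purifies the whole state just before use $j$, then

$$\|(V-U)\Psi\|\le t\,\big(2j/n+5n^{-1/4}\big).\tag{15}$$

Thus $O(\lceil mt/\epsilon+t^4/\epsilon^4\rceil)$ copies give error $\epsilon$ in each of $m$ uses, in any dimension.

To prove (15), let $\mu$ be the part of $n\rho$ with eigenvalues above $\sqrt n$. It has rank at most $\sqrt n$, and it satisfies $\|\mu-n\rho\|\le\sqrt n$ and ${\rm tr}(\mu-n\rho)^2\le n^{3/2}$. Let $\mu_0$ act on the current target and $\mu_k$ on copy $k$. Define

$$D=J-\mu_0,\qquad T=\sum_{k\ne l}S_{kl}-2\sum_k\mu_k+{\rm tr}\,\mu^2,$$

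with the sums taken over the pool. In terms of the generators of the pool, $D$ has matrix entries $D_{ab}=E_{ba}-\mu_{ab}$. These satisfy $\sum_{a,b}D_{ab}D_{ba}=T+nd$ and $\sum_a[D_{ba},D_{ab'}]=n\delta_{bb'}-dE_{b'b}$. For a unit vector $\psi=\sum_b|b\rangle\psi_b$ it follows that

$$\|D\psi\|^2=\sum_{a,b,b'}\langle D_{b'a}\psi_b|D_{ba}\psi_{b'}\rangle+n-d\langle J\rangle\le\langle T\rangle+(2d+1)n,\tag{16}$$

by the Cauchy-Schwarz inequality and $\|J\|\le n$.

The dimension can be removed from (16). Let $\ell$ be the observable that counts the rows of the Young diagram of the pool. The operator $D^2-T$ commutes with $\ell$, and with the collective action of the unitary group of $\ker\mu$. For each value of $\ell$, its top eigenspace therefore contains a highest weight vector for that group. Restricting to the subgroup adds no rows to a diagram, and including the target adds at most one. So this vector involves only the support of $\mu$ and at most $\ell+1$ further basis vectors. Applying (16) in that smaller space gives

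$$D^2\le Y\equiv T+(2\sqrt n+2\ell+3)n.\tag{17}$$

Initially $\langle T\rangle\le{\rm tr}(n\rho-\mu)^2\le n^{3/2}$. It is also known that $\langle\ell\rangle\le2\sqrt n$ in any state $\rho^{\otimes n}$ (see [9], section 1.2). So $y=\langle Y\rangle$ starts at no more than $10n^{3/2}$. Since $Y$ acts only on the pool, the user cannot change $y$ between uses.

During a use, $Y+2D$ is conserved, because $J$ commutes with $\ell$, with $\sum_{k\ne l}S_{kl}$ and with $\mu_0+\sum_k\mu_k$. By (17), $|\langle D\rangle|\le\sqrt y$. If a use starts at $y_0$, then $y-2\sqrt y\le y_0+2\sqrt{y_0}$ throughout it, and so $\sqrt y\le\sqrt{y_0}+2$. During use $j$ we therefore have $\langle D^2\rangle^{1/2}\le\sqrt{10}\,n^{3/4}+2j$. Now $J/n-\rho$ differs from $D/n$ by at most $n^{-1/2}$, and Duhamel's formula gives $\|(V-U)\Psi\|\le\int_0^t\|(J/n-\rho)e^{-isJ/n}\Psi\|\,ds$. Equation (15) follows.

The closest precedents for these results concern quantum reference frames for a direction or a phase, which degrade and drift with use [12-14]. The idea that a conservation law bounds the disturbance per use appears there [14]. Mo and Chiribella used the spin version of the coupling $J$ to rotate qubits about an unknown axis, and counted how often their program could be reused [15]. By comparison, (1) and (2) optimize over all protocols, cover mixed programs at all times, and track the dimension. The dimension matters, since by (1) the consumption eventually stops when $d$ is fixed. Our sorting step is a relative of spectrum estimation [10] and of purity amplification with many outputs [11].

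Li, Theil, Harrow and Chuang showed that a protocol which measures the copies first needs $\Omega(\sin^2(t/2)\,d/\epsilon)$ of them for small $\epsilon$ [16]. Such a protocol serves any number of targets. Equation (1) therefore raises their bound to $\Omega((t^2+dt)/\epsilon)$ for $t\ge1$, and it describes the whole range between their setting and the single target of [1-3].

*Discussion:* The cost of density matrix exponentiation has two parts. At long times, on the order of $t^2/\epsilon$ copies must be present for any target to be transformed accurately, but all targets can share them. Only $O(t/\epsilon)$ copies per target are used up. In high dimension this consumption cannot be avoided, because the program recoils against each target and the no-cloning inequality (7) limits its repair.

The savings rely on judging each use separately. When the uses are composed on one system their errors add, and the lower bound of [2-3] applies to the total time. We have not shown that the initial cost $t^4/\epsilon^4$ under feedback is optimal, and we have not found the exact constant under feedback or for $m$ comparable to $d$. Inequality (7) uses only covariance, so it applies equally to other transformations programmed by unknown states, such as those generated by differences or commutators of density matrices [1-2].
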